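# Policing Net Neutrality under Moral Hazard: Tight Limits on Demand-Based Fines in the CARA–Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content Providers (CPs) can pay an Internet Service Provider (ISP) for better service by sharing revenue. In the moral hazard model of Malik, Hanawal, Hayel and Nair, the ISP's efforts are hidden, yet the neutral regime requires them to be equal. We ask how closely a regulator can approach that regime if it can levy fines of any size but sees only realized demands, and not the linear contracts. Demand noise is i.i.d. Gaussian with variance $\sigma^2$. The ISP accepts all contracts, has constant absolute risk aversion (CARA) $z$, and has unit effort cost $c$ below the CPs' average revenue rate. Put $\theta=z\sigma^2$.

We show that neutrality can be enforced to arbitrary accuracy for all contracts if and only if $\theta c\ge1$, and never by convex fines. For fines that depend on demand differences, and per-unit payments in a short interval $[u,v]\subset(c,1/\theta)$, the infimum of the worst-case gap in mean demand between CPs is exactly $\theta(v-u)$. Under such fines with $\theta c<1$, average effort has a positive lower bound independent of the number $n$ of CPs, in every equilibrium at which all best responses of the ISP serve all CPs. In the neutral regime it is $O(1/n)$. The lower bound is asymptotically tight for identical CPs and small $\theta$.

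## I. Introduction

An ISP that invests in caches or capacity raises the demand for a CP's content, and the CP may reward it with a share of the revenue. The CP sees the demand but not the investment. Malik, Hanawal, Hayel and Nair [1] treat this as a moral hazard problem with several principals and one risk-averse agent. They compare a non-neutral regime, where the ISP chooses an effort for each CP, with a neutral regime, where the efforts must be equal. Neutrality makes effort a public good. With $n$ identical CPs, the effort and surplus per CP then vanish as $n$ grows.

This comparison imposes equal effort as a constraint. But a regulator cannot inspect an effort that is hidden, and must instead attach fines to something it can see. One might expect heavy fines on unequal demands to recover the neutral regime, particularly against a risk-averse ISP.

We show that risk aversion can itself prevent this. A risk-averse ISP fears a fine most when its revenue is low, which is when its best-paying CP has a bad demand shock. It therefore invests so that demands look equal *in those states*, and this means favouring the best-paying CP. Raising the fine does not remove the bias.

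We use the model of [1] with Gaussian noise, contracts hidden from the regulator, and no participation constraint. Write $\theta=z\sigma^2$, and call a fine a *disparity rule* if it depends only on differences between demands. Our results are as follows.

- If the average revenue rate exceeds $c$, fines can approximate the neutral response at all contracts if and only if $\theta c\ge1$. Convex fines cannot do so for any $\theta>0$ (Theorem 1).
- For payments in a short interval $[u,v]$ around a level $p_0>c$, the least worst-case gap in mean demand that disparity rules can approach is $\theta(v-u)$ if $\theta p_0<1$, and $0$ if $\theta p_0>1$ (Theorem 2).
- Let the CPs be identical, with non-neutral payment $p^{NN}$ per unit demand. If $\theta p^{NN}\le1$, we find for every $n$ the exact infimum of effort over all disparity rules and all *active* equal-effort equilibria. Active means that every best response of the ISP gives each CP positive effort. These equilibria retain at least a fraction $\theta p^{NN}$ of the non-neutral social utility. If $\theta p^{NN}>1$, a severe variance fine supports equal efforts with higher social utility than non-neutrality. As in [1], social utility counts expected earnings only (Theorem 3 and Corollary 1).
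- For arbitrary revenue rates and $\theta c<1$, average effort in every active equilibrium of every disparity rule obeys a lower bound that does not involve $n$ (Theorem 4).

Section II gives the model and Section III studies enforcement. Sections IV and V treat equilibria in the symmetric and asymmetric cases, and Section VI concludes. All proofs are in the appendix.

### A. Related works

The closest works are [1] and its sequel [2], which proposes a soft-neutral regime that allows limited disparity in efforts. There the restriction on efforts is part of the definition of the regime. We ask which restrictions can be enforced, and know of no earlier answer in this model. Contracts between one CP and several ISPs are studied in [3]. Gans [4] examines a different limit to regulation, in which a weak neutrality rule is undone by adjusting other prices. Detection of traffic differentiation has been studied with both active probes [5] and passive observations [6].

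Deterrence by fines goes back to Becker [7]. Mirrlees [8] showed how powerful unbounded penalties can be when extreme outcomes are very informative. In common agency, a principal who knows the other contracts can undo them [9], an idea we use in Proposition 1. Unobserved side contracts are known to restrict incentive provision [10].

The CARA–Gaussian setting is that of Holmström and Milgrom [11]. Our main tools are standard: an exponential tilt shifts the mean of a Gaussian, and optimal choices can be compared by exchange arguments as in monotone comparative statics [12]. We combine them so that the fine cancels from the comparison, whatever its shape.

## II. Problem Description

There are $n\ge2$ CPs, one ISP and a regulator. For $y\in\mathbb R^n$, let $\bar y$ be the mean of its coordinates, $Py=y-\bar y\mathbf 1$, and $\operatorname{osc}y=\max_iy_i-\min_iy_i$. The $i$-th unit vector is $\mathbf e_i$.

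**Demand and Revenue:** The ISP chooses hidden efforts $a_i\ge0$ at cost $c\sum_ia_i$, where $c>0$. The demand increment of $\mathrm{CP}_i$ is
$$D_i=q_i+\epsilon_i,\qquad q_i=\log(1+a_i).$$
The noise law is left unspecified in [1]. We take the $\epsilon_i$ to be independent $N(0,\sigma^2)$ with $\sigma>0$. We call $q_i$ the *quality*, and write $x_i=ce^{q_i}=c(1+a_i)$ for its marginal cost.

$\mathrm{CP}_i$ earns $r_i>0$ per unit demand and offers the ISP a share $\beta_i\in[0,1]$. Equivalently, it pays a *price* $p_i=\beta_ir_i\in[0,r_i]$ per unit demand. Its expected utility is $(r_i-p_i)q_i$. We write $S=\sum_ip_i$.

### A. Utilities and Objective

The regulator first commits to a fine $T(D)$. The CPs then choose prices simultaneously. Finally the ISP chooses efforts to maximize
$$\mathbb E\Big[-\exp\Big\{-z\Big(\langle p,D\rangle-c\sum_ia_i-T(D)\Big)\Big\}\Big],\qquad z>0.$$
As in the equilibrium analysis of [1], no participation constraint is imposed. The regulator knows all parameters but observes neither prices nor payments.

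A *fine rule* is any Borel function $T:\mathbb R^n\to[0,\infty)$ for which
$$\Phi(y)=\frac1z\log\mathbb E\,e^{zT(y+\epsilon)}$$
is finite for every $y$. It is a *disparity rule* if $T(d+t\mathbf1)=T(d)$ for all $d,t$, so that it neither taxes nor rewards a common rise in demand. It is *anonymous* if it is invariant under permutations of the CPs.

**Lemma 1.** *Let $\theta=z\sigma^2$. The best responses of the ISP to $p$ are the maximizers over $q\ge0$ of*
$$G(q;p)=\langle p,q\rangle-c\sum_ie^{q_i}-\Phi(q-\theta p).\tag{1}$$
*Moreover:*

1. *$\Phi$ is smooth. Best responses exist, are bounded for bounded $p$, and have a closed graph. If $T$ is convex, then $\Phi$ is convex and the best response is unique.*
2. *Under a disparity rule every best response satisfies $\sum_ix_i\ge S$, with equality if all $q_i>0$.*

The regulator wants to equalize the coordinates of $q$, but by (1) its fine acts on $q-\theta p$.

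### B. Neutral, Non-neutral and Policed regimes

The *non-neutral* regime is $T=0$, where $q_i=\log\max\{p_i/c,1\}$. In the *neutral* regime of [1], the ISP is constrained to equal efforts and chooses
$$q^N(p)=\log\max\{\bar p/c,1\}\,\mathbf1 .$$
We call the game with a fine rule the *policed* regime. A sequence of fine rules *enforces neutrality* on a set of price vectors if all best responses converge to $q^N(p)$, uniformly on that set.

An *equilibrium* consists of a best response for each price vector, and a pure Nash equilibrium $p$ of the resulting game between the CPs. It is *active* if every best response to this $p$ gives all CPs positive effort. For a convex rule this just says that the equilibrium efforts are positive, as in the non-zero equilibrium of [1].

Following [1], social utility is the sum of expected earnings. Fines are transfers, so
$$SU=\sum_i(r_iq_i-ca_i).$$

## III. Enforcement of Neutrality

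### A. Variance fines

A natural rule fines the dispersion of demands:
$$T_\eta(d)=\frac{\|Pd\|^2}{2(\theta+\eta)},\qquad\eta>0.\tag{2}$$
It becomes more severe as $\eta\downarrow0$. At $\eta=0$ the ISP's expected utility would be $-\infty$.

**Lemma 2.** *Let $q^\eta(p)$ be the best response under $T_\eta$. With $\log0=-\infty$, put*
$$q^0(p)=\theta p+\max\Big\{\log\frac{S}{c\sum_je^{\theta p_j}},\,-\theta\min_jp_j\Big\}\mathbf1 .$$
*Then $q^\eta(p)$ is jointly continuous in $\eta\ge0$ and $p\ge0$.*

When all efforts are positive, the limiting response is
$$1+a_i=\frac Sc\cdot\frac{e^{\theta p_i}}{\sum_je^{\theta p_j}}.\tag{3}$$
A neutral ISP would divide the total $S/c$ equally. A severely policed ISP divides it in logit proportions.

### B. Arbitrary fines

**Theorem 1.** *Suppose $\bar r>c$.*

1. *If $\theta c<1$, no sequence of fine rules enforces neutrality on $\prod_i[0,r_i]$.*
2. *If $\theta c\ge1$, some sequence of anonymous disparity rules does.*
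3. *For every $\theta>0$, no sequence of convex fine rules does.*

The rules built for Part 2 show that the threshold is exact, but they are not practical. They impose a very large fine when demands are nearly *equal*, which makes the ISP plan for that event.

### C. The least enforceable disparity

Fix $c<u<v$. For a rule $T$, let $\Delta(T)$ be the supremum of $\operatorname{osc}q$ over $p\in[u,v]^n$ and best responses $q$. Without fines, $\Delta(0)=\log(v/u)$. Let $\Delta^*$ be the infimum of $\Delta(T)$ over disparity rules.

**Theorem 2.** *Put $h=\theta(v-u)$. For every $n\ge2$ the following hold.*

1. *If $ce^{2h}\le u$ and $v\le1/\theta$, then $\Delta^*=h$. The variance fines approach this value.*
2. *If $u\ge e^{2h}/\theta$, then $\Delta^*=0$.*
3. *For all $c<u<v$, the infimum of $\Delta(T)$ over convex anonymous disparity rules is $\min\{h,\log(v/u)\}$.*

Parts 1 and 2 cover all sufficiently short intervals around any price $p_0>c$ with $\theta p_0\ne1$. In Part 1, at least a fraction $\theta u$ of the unregulated disparity survives. For example, with $c=1$, $\theta=0.1$ and prices in $[3,6]$, disparity rules can bring the gap from $\log2\approx0.69$ down towards $0.3$, and no further. By Part 3, when $u\ge1/\theta$ no convex anonymous disparity rule improves on having no fine.

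The logit response is also extremal for unilateral price changes. This is what drives our equilibrium bounds.

**Lemma 3.** *Fix a disparity rule and a price vector $p$ at which all best responses are strictly positive. Let $q$ be one of them, and suppose $\theta x_i<1$. Then, as $\delta\downarrow0$, every best response $q(\delta)$ to $p+\delta\mathbf e_i$ satisfies*
$$q_i(\delta)\ge q_i+\theta\delta+\log\frac{S+\delta}{S+x_i(e^{\theta\delta}-1)}\tag{4}$$
*once $\delta$ is small enough. Consequently, in an active equilibrium each CP with $\theta x_i<1$ has*
$$q_i\ge(r_i-p_i)\Big(\theta+\frac{1-\theta x_i}{S}\Big).\tag{5}$$

The response (3) satisfies (4) with equality. In the neutral regime a CP buys quality at the marginal rate $1/S$. Under the conditions of the lemma it buys quality at a rate of at least $\theta$, however many CPs there are.

### D. Other sources of information

The lower bounds in Theorem 1(1), Theorem 2(1) and Lemma 3 use only that the fine enters (1) through a continuous nonnegative function of $q-\theta p$. For disparity rules they also use its invariance along $\mathbf1$.

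They therefore persist if the ISP may choose from a finite menu of rules, for example by reporting its contracts, since $\Phi$ is then a minimum of such functions. They also persist if the same efforts are maintained for $L$ periods with independent noise, utility is CARA in total earnings, and the fine depends on the whole record. Applying the proof of Lemma 1 to all $L$ noise vectors and dividing by $L$ gives (1) with the same $\theta$.

Two other kinds of information do help.

**Proposition 1.**

1. *If the regulator observes $p$, the signed charge $\langle Pp,D\rangle$ induces exactly $q^N(p)$ and has mean zero.*
2. *Suppose it observes a probe $Y=q+\tilde\epsilon$, where $\tilde\epsilon\sim N(0,\tilde\sigma^2I)$ is independent of $\epsilon$. Then, for any $\tilde\sigma$, variance fines on $Y$ enforce neutrality on every compact set of prices.*

## IV. Symmetric Case

Let $r_i=r>c$ for all $i$. In [1], the non-neutral price $p^{NN}$ and the non-zero neutral price $p^N$ are expressed through the Lambert function. They are the respective roots in $(c,r)$ of
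$$\log\frac bc=\frac{r-b}{b}\qquad\text{and}\qquad\log\frac bc=\frac{r-b}{nb}.$$

### A. Policed regime

Let $p^*$ be the unique root in $(c,r)$ of
$$\log\frac bc=(r-b)J(b),\qquad J(b)=\frac1{nb}+\Big(1-\frac1n\Big)\theta.\tag{6}$$
Put $a^*=p^*/c-1$ and $\tau=\theta p^{NN}$. Note that $p^*>p^N$.

**Theorem 3.**

1. *For every $\theta>0$ and all sufficiently small $\eta>0$, the rule $T_\eta$ has an active equilibrium with equal prices and equal efforts. These converge to $p^*$ and $a^*$ as $\eta\downarrow0$.*
2. *If $\tau\le1$, then under every disparity rule, every active equilibrium with equal efforts has effort at least $a^*$.*

For $\tau\le1$, then, $a^*$ is the exact infimum. Efforts in these equilibria are equal, but they exceed the neutral effort because each CP knows that it would be favoured if it paid more.

### B. Policed regime v/s Non-neutral regime

**Corollary 1.** *If $\tau\le1$, every equilibrium in Theorem 3(2) satisfies*
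$$SU\ge\Big(\tau+\frac{1-\tau}{n}\Big)SU^{NN}.$$
*If $\tau>1$, the equilibria in Theorem 3(1) have strictly higher effort and social utility than the non-neutral equilibrium, for all sufficiently small $\eta$.*

Thus when $\tau>1$, policing neutrality can reverse the ranking of social utilities that [1] obtains by imposing it.

### C. The effect of the number of CPs

In the neutral regime, effort is $O(1/n)$ and social utility stays bounded (see Theorem 4 below). In contrast, the social utility in Corollary 1 grows linearly in $n$. As $n\to\infty$, the price $p^*$ tends to the root $p^\infty\in(c,r)$ of
$$\log(b/c)=\theta(r-b).\tag{7}$$
The corresponding surplus of each CP tends to $\theta(r-p^\infty)^2>0$, whereas its neutral surplus tends to zero [1, Theorem 4].

Against a risk-neutral ISP the shift in (1) disappears. Reproducing the neutral outcome then still requires fines that grow faster than the market.

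**Proposition 2.** *Suppose the ISP maximizes expected earnings, and the disparity rule takes values in $[0,F]$. Every equilibrium with a common effort $a>0$ satisfies*
$$a\ge\frac{r-c}{r+c+F/(\sigma^2\sqrt{2n})}.$$
*For fixed $r,c,\sigma$, effort of order $1/n$ therefore requires $F=\Omega(n^{3/2})$.*

## V. Asymmetric Case

We now allow arbitrary revenue rates and unequal equilibrium efforts. Let $r_{\max}=\max_ir_i$.

**Theorem 4.** *Suppose $\theta c<1$ and $\bar r>c$, and put*
$$\theta'=\min\Big\{\theta,\ \frac{\log(1/(\theta c))}{r_{\max}}\Big\}.$$
*Under every disparity rule, the average effort in every active equilibrium satisfies*
$$c(1+\bar a)+\frac{\log(1+\bar a)}{\theta'}\ge\bar r,\qquad\text{and hence}\qquad\bar a\ge\frac{\theta'(\bar r-c)}{1+\theta'c}.\tag{8}$$
*In the neutral regime, every equilibrium has effort at most $r_{\max}/(nc)$ and social utility at most $r_{\max}^2/c$.*

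The rule may be tailored to the individual rates $r_i$. For small $\theta$ we have $\theta'=\theta$. The first inequality in (8) then cannot be improved uniformly in $n$: by Theorem 3(1) and (7), identical CPs approach equality as $\eta\downarrow0$ and then $n\to\infty$.

## VI. Conclusions and Regulatory Issues

We studied how far the neutral regime of [1] can be implemented when effort is hidden from the regulator too. With Gaussian noise, CARA utility and confidential contracts, no demand-based fines approximate it when $z\sigma^2c<1$. In that range, disparity rules also cannot produce its collapse of effort in any active equilibrium. What the regulator observes is decisive. Disclosure of contracts or an independent probe suffices, even if the probe is much noisier than the traffic data.

The results have limits. Identity (1) relies on the CARA–Gaussian assumptions. Severe fines impose a risk premium that expected-earnings social utility omits, and a participation constraint could change the equilibria. We have not determined $\Delta^*$ outside the ranges in Theorem 2, nor whether the exponent $3/2$ in Proposition 2 is attained.

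## Appendix

### A. Proof of Lemma 1

Completing the square gives, for any Borel $g\ge0$,
$$\mathbb E\big[e^{-z\langle p,\epsilon\rangle}g(\epsilon)\big]=e^{z\theta\|p\|^2/2}\,\mathbb E\,g(\epsilon-\theta p).$$
With $g(\epsilon)=e^{zT(q+\epsilon)}$, the ISP's expected utility becomes
$$-\exp\big\{-z\big(G(q;p)+nc-\theta\|p\|^2/2\big)\big\}.$$
This proves (1).

*Part 1:* The function $e^{z\Phi(y)+\|y\|^2/(2\sigma^2)}$ is a Laplace transform that is finite everywhere, so $\Phi$ is smooth. Since $\Phi\ge0$, the set $\{q\ge0:G(q;p)\ge G(0;p)\}$ is bounded, uniformly for bounded $p$. Continuity of $G$ gives existence and the closed graph. If $T$ is convex, Hölder's inequality shows that $\Phi$ is convex, so $G$ is strictly concave in $q$.

*Part 2:* For a disparity rule,
$$G(q+t\mathbf1;p)-G(q;p)=tS-(e^t-1)\sum_ix_i.$$
At a best response the derivative at $t=0$ is nonpositive, and it is zero if all $q_i>0$. ∎

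### B. Proof of Lemma 2

For $\lambda\sigma^2<1$, Gaussian integration on $\mathbf1^\perp$ gives
$$\mathbb E\,e^{\lambda\|P(y+\epsilon)\|^2/2}=(1-\lambda\sigma^2)^{-(n-1)/2}\exp\frac{\lambda\|Py\|^2}{2(1-\lambda\sigma^2)}.\tag{9}$$
Taking $\lambda=z/(\theta+\eta)$ yields $\Phi(y)=\|Py\|^2/(2\eta)+\text{const}$. Continuity at $\eta>0$ follows from uniqueness and local boundedness of the maximizer.

Write $B(q;p)=\langle p,q\rangle-c\sum_ie^{q_i}$. Maximizing over $t$ shows that $q^0(p)$ is the unique maximizer of $B$ among nonnegative vectors $\theta p+t\mathbf1$. It is continuous in $p$.

Let $\eta_k\to0$ with $\eta_k>0$, let $p^k\to p$, and put $q^k=q^{\eta_k}(p^k)$. Then
$$B(q^k;p^k)-\frac{\|P(q^k-\theta p^k)\|^2}{2\eta_k}\ge B(q^0(p^k);p^k).$$
Hence $q^k$ is bounded and $P(q^k-\theta p^k)\to0$. Every limit point has the form $\theta p+t\mathbf1\ge0$ and has $B$-value at least that of $q^0(p)$. It therefore equals $q^0(p)$. ∎

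### C. Two auxiliary lemmas

**Lemma 4.** *Fix any fine rule. Let $p'=p-\delta(\mathbf e_1-\mathbf e_2)$ with $\delta>0$, and let $h=\theta\delta$. Suppose $q,q'$ are best responses to $p,p'$ with $q_1\ge h$ and $q_2'\ge h$. Then*
$$f(q_1,q_2)+f(q_2',q_1')\ge0,$$
*where $f(s,t)=\delta(s-t-h)+c(e^h-1)(e^t-e^{s-h})$.*

*Proof:* The vectors $\hat q=q-h(\mathbf e_1-\mathbf e_2)$ and $\hat q'=q'+h(\mathbf e_1-\mathbf e_2)$ are feasible. They satisfy $\hat q-\theta p'=q-\theta p$ and $\hat q'-\theta p=q'-\theta p'$. So $\Phi$ cancels in each of the differences
$$G(q;p)-G(\hat q;p')=f(q_1,q_2)+h\delta+h(p_1'-p_2'),$$
$$G(q';p')-G(\hat q';p)=f(q_2',q_1')+h\delta-h(p_1-p_2).$$
Their sum is nonnegative by optimality of $q$ and $q'$. The terms other than $f$ add to zero, since $p_1'-p_2'=p_1-p_2-2\delta$. ∎

**Lemma 5.** *Let $K$ be a compact set of price vectors, and let $h\ge\theta\operatorname{osc}p$ for all $p\in K$. Suppose that $\theta c\ge1$, or that $\theta\bar p\ge e^{2h}$ on $K$. Then a sequence of anonymous disparity rules enforces neutrality on $K$.*

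*Proof:* For $k\ge1$ define $T^{(k)}\ge0$ by
$$e^{zT^{(k)}(d)}=1+k(1+k)^{\frac{n-1}2}e^{-k\|Pd\|^2/(2\sigma^2)}+\sum_{i\ne j}e^{k(d_i-d_j-h)-k^2\sigma^2}.$$
This is an anonymous disparity rule. By (9), its function $\Phi$, less the constant $(\log k)/z$, is
$$\Psi_k(y)=\frac1z\log\Big[\frac1k+\exp\Big(-\frac{k\|Py\|^2}{2\sigma^2(1+k)}\Big)+\frac1k\sum_{i\ne j}e^{k(y_i-y_j-h)}\Big].$$
This formula gives three facts:

- (a) $\Psi_k(y)\ge-\|Py\|^2/(2\theta)$ for all $y$.
- (b) $z\Psi_k(y)\ge k(\operatorname{osc}y-h)-\log k$ for all $y$.
- (c) $\Psi_k(y)\to-\|Py\|^2/(2\theta)$ uniformly on $\{\operatorname{osc}y\le h\}$.

Let $G_k$ be (1) with $\Psi_k$ in place of $\Phi$, and let $G_\infty$ be (1) with $-\|Py\|^2/(2\theta)$ in place of $\Phi(y)$. Expanding the square,
$$G_\infty(q;p)=n\bar p\bar q-\frac{n\bar q^2}{2\theta}+\sum_i\Big(\frac{q_i^2}{2\theta}-ce^{q_i}\Big)+\frac\theta2\|Pp\|^2.$$

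Take any $p^k\in K$ and best responses $q^k$ under $T^{(k)}$. By (a), optimality and (c),
$$G_\infty(q^k;p^k)\ge G_k(q^k;p^k)\ge G_\infty(q^N(p^k);p^k)-o(1).$$
The exponential terms dominate on $q\ge0$, so $q^k$ is bounded. The second inequality then bounds $\Psi_k(q^k-\theta p^k)$ from above.

Let $(p,q)$ be any limit point of $(p^k,q^k)$. By (b), $\operatorname{osc}(q-\theta p)\le h$, so $\operatorname{osc}q\le2h$. Also $G_\infty(q;p)\ge G_\infty(q^N(p);p)$.

We claim that $\theta x_i\ge1$ for every $i$. This is immediate if $\theta c\ge1$. Otherwise Lemma 1(2) gives $\max_jx_j\ge\bar p$, and so $x_i\ge\bar pe^{-2h}\ge1/\theta$.

The function $s^2/(2\theta)-ce^s$ is strictly concave on the half-line $\theta ce^s\ge1$. Jensen's inequality, followed by maximization over constant vectors, gives
$$G_\infty(q;p)\le G_\infty(\bar q\mathbf1;p)\le G_\infty(q^N(p);p).$$
Equality holds throughout only if $q=q^N(p)$. Thus every limit point has $q=q^N(p)$. Since the sequences were arbitrary and $q^N$ is continuous, convergence is uniform on $K$. ∎

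### D. Proof of Theorem 1

*Part 1:* Choose $p$ in the interior of $\prod_i[0,r_i]$ with $c<\bar p<1/\theta$, and put $m=\log(\bar p/c)>0$. In the notation of Lemma 4,
$$f(m,m)=-h^2/\theta+\bar p(e^h-1)(1-e^{-h})=h^2(\bar p-1/\theta)+O(h^4).$$
Fix $\delta$ so small that this is negative, $h<m$, and $p'$ is feasible. If a sequence of rules enforced neutrality, the best responses to both $p$ and $p'$ would tend to $m\mathbf1$. Lemma 4 would eventually apply, and would give $2f(m,m)\ge0$ in the limit. This is a contradiction.

*Part 2:* Apply Lemma 5 with $h=\theta\max_ir_i$.

*Part 3:* Choose feasible $p\ne p'$ with $\bar p=\bar p'>c$. At a strictly positive best response, $\nabla\Phi(q-\theta p)=p-x$. For convex $\Phi$, monotonicity of the gradient gives
$$\big\langle(p-p')-(x-x'),\ (q-q')-\theta(p-p')\big\rangle\ge0.$$
Under enforcement, $q$ and $q'$ have the same positive limit. Then $-\theta\|p-p'\|^2\ge0$, a contradiction. ∎

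### E. Proof of Theorem 2

Since $\operatorname{osc}q^0(p)=\theta\operatorname{osc}p$, Lemma 2 gives $\Delta(T_\eta)\to h$ as $\eta\downarrow0$. For the lower bounds, take $p=(v,u,u,\dots,u)$, $p'=(u,v,u,\dots,u)$ and $\delta=v-u$.

*Part 1:* Here $0<h<1$. Suppose a disparity rule has $\Delta(T)<h$, and let $q,q'$ be best responses to $p,p'$. Lemma 1(2) gives $\max_iq_i\ge\log(u/c)\ge2h$. Hence all $q_i>h$, and $\sum_ix_i=S$.

Put $\gamma=\sqrt{x_1x_2}$. Then $x_1+x_2\ge2\gamma$, and $x_j\ge\gamma e^{-h}$ for $j\ge3$. Using $\theta v\le1$,
$$\theta\gamma\big(2+(n-2)e^{-h}\big)\le\theta S\le(2-h)+(n-2)(1-h).$$
Now $2-h\le2e^{-h^2/2}$ and $1-h\le e^{-h-h^2/2}$. Therefore $\theta\gamma\le e^{-h^2/2}$.

Let $\kappa=h-(q_1-q_2)\in(0,2h)$, and let $\psi(w)=\sinh(w/2)/(w/2)$. Then
$$f(q_1,q_2)=-\delta\kappa+x_2(e^h-1)(1-e^{-\kappa})=\delta\kappa\big[\theta\gamma\,\psi(h)\psi(\kappa)-1\big].$$
Comparing power series shows that $\psi(w)\le e^{w^2/24}$. So
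$$\theta\gamma\,\psi(h)\psi(\kappa)\le e^{-h^2/2+5h^2/24}<1,$$
and $f(q_1,q_2)<0$. The same argument with indices 1 and 2 exchanged gives $q_2'>h$ and $f(q_2',q_1')<0$. This contradicts Lemma 4.

*Part 2:* Apply Lemma 5 with $K=[u,v]^n$.

*Part 3:* The zero rule and the variance fines give the upper bound.

Let $T$ be a convex anonymous disparity rule. The best response to $p$ is unique, so it has the form $q=(s,t,\dots,t)$. Then $\Phi(q-\theta p)=\phi(s-t-h)$, where $\phi(w)=\Phi(w\mathbf e_1)$. Averaging over permutations gives $\phi(w)\ge\Phi(w\mathbf1/n)=\phi(0)$. Being convex, $\phi$ is therefore nonincreasing on $(-\infty,0]$.

Suppose $s-t<\min\{h,\log(v/u)\}$. Move $q$ slightly towards the unregulated optimum $(\log(v/c),\log(u/c),\dots,\log(u/c))$. This strictly increases $\langle p,q\rangle-c\sum_ie^{q_i}$. It also increases $s-t$ while keeping it below $h$, so it does not increase $\Phi$. This contradicts optimality. ∎

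### F. Proof of Lemma 3

Put $h=\theta\delta$, $p'=p+\delta\mathbf e_i$, and
$$t(s)=\log\frac{S+\delta}{S+ce^s(e^h-1)}.$$
The map $R\xi=\xi+h\mathbf e_i+t(\xi_i)\mathbf1$ is a bijection from $\{\xi\in\mathbb R^n:c\sum_je^{\xi_j}=S\}$ onto $\{\xi\in\mathbb R^n:c\sum_je^{\xi_j}=S+\delta\}$. It moves every point by $O(\delta)$.

The best responses to $p$ form a compact subset of the open orthant. By Lemma 1(1), all coordinates of $q(\delta)$ are thus bounded away from zero for small $\delta$. By Lemma 1(2), $q$ lies in the domain of $R$ and $q(\delta)$ in its range. Hence $Rq$ and $\tilde q=R^{-1}q(\delta)$ are defined and feasible for small $\delta$.

The vectors $R\xi-\theta p'$ and $\xi-\theta p$ differ by a multiple of $\mathbf1$, so $\Phi$ takes the same value at both. Thus
$$G(R\xi;p')-G(\xi;p)=g(\xi_i)+h(p_i+\delta)-\delta,\qquad g(s)=\delta s+(S+\delta)t(s).$$
Optimality gives $G(R\tilde q;p')\ge G(Rq;p')$ and $G(q;p)\ge G(\tilde q;p)$. Together these imply $g(\tilde q_i)\ge g(q_i)$.

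For all $s\le q_i$,
$$g'(s)\ge\delta-(1+\delta/S)\,x_i(e^h-1)=\delta(1-\theta x_i)+O(\delta^2),$$
which is positive for small $\delta$. Therefore $\tilde q_i\ge q_i$. Since $s+t(s)$ is increasing, $q_i(\delta)=(R\tilde q)_i\ge(Rq)_i$, which is (4).

The right side of (4) is $q_i+\delta\big(\theta+(1-\theta x_i)/S\big)+O(\delta^2)$. If $p_i<r_i$, equilibrium requires $(r_i-p_i-\delta)q_i(\delta)\le(r_i-p_i)q_i$. Comparing first-order terms gives (5). If $p_i=r_i$, (5) is trivial. ∎

### G. Proof of Proposition 1

*Part 1:* After the charge, the ISP receives $\bar p\sum_iD_i$. It therefore chooses $q^N(p)$, and the mean charge is $\langle Pp,q^N(p)\rangle=0$.

*Part 2:* Use the fine $\|PY\|^2/(2(z\tilde\sigma^2+\eta))$. By independence and (9), the ISP maximizes $\langle p,q\rangle-c\sum_ie^{q_i}-\|Pq\|^2/(2\eta)$. The convergence argument of Lemma 2 applies with $\theta$ replaced by $0$, and then $q^0=q^N$. ∎

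### H. Proof of Theorem 3

Let $\rho(b)=\log(b/c)-(r-b)J(b)$. It has positive derivative on $[c,r]$, and $\rho(c)<0<\rho(r)$. So $p^*$ is well defined. With $q^{NN}=\log(p^{NN}/c)=(r-p^{NN})/p^{NN}$,
$$\rho(p^{NN})=q^{NN}(1-1/n)(1-\tau).\tag{10}$$
Thus $p^*\le p^{NN}$ if $\tau\le1$, and $p^*>p^{NN}$ if $\tau>1$.

*Part 1:* Let
$$U(\eta,s,b)=(r-s)\,q_1^\eta(s,b,\dots,b)$$
be the utility of a CP that pays $s$ when the others pay $b$. By Lemma 2, $U$ is continuous on $[0,1]\times[0,r]^2$.

We first solve the case $\eta=0$. For $b>c$ we have $q_1^0=\max\{\varphi(s),\theta(s-b),0\}$, where
$$\varphi(s)=\log\frac{s+(n-1)b}{c}-\log\big(1+(n-1)e^{-\theta(s-b)}\big).$$
Here $\varphi'>0$, $\varphi''<0$, $\varphi(b)=\log(b/c)$ and $\varphi'(b)=J(b)$. So $(r-s)\varphi(s)$ has negative second derivative on $[0,r]$, and $\partial_sU(0,b,b)=-\rho(b)$.

At $b=p^*$, the function $(r-s)\varphi(s)$ is therefore uniquely maximized at $s=p^*$, with value
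$$J(p^*)(r-p^*)^2\ge\theta(r-p^*)^2/2.$$
The other two branches give at most $\theta(r-p^*)^2/4$. Hence $p^*$ is the unique global maximizer of $U(0,\cdot,p^*)$, and the second derivative there is negative.

Next we show that $U$ is smooth near $(0,p^*,p^*)$. For $\eta>0$, the ISP's first-order conditions are equivalent to
$$P(q-\theta p)=\eta P(p-x),\qquad\sum_ix_i=S.$$
At $\eta=0$ these equations describe $q^0$ near $p^*\mathbf1$. At $\eta=0$, $p=p^*\mathbf1$ and $q=\log(p^*/c)\mathbf1$, their derivative in $q$ is $w\mapsto(Pw,\,p^*\sum_iw_i)$. This is an isomorphism onto $\mathbf1^\perp\times\mathbb R$. The implicit function theorem gives a smooth positive solution nearby, and by concavity it equals $q^\eta(p)$.

Since $\rho'(p^*)>0$, a second application of that theorem gives $b_\eta\to p^*$ with $\partial_sU(\eta,b_\eta,b_\eta)=0$. There is a fixed open interval $I$ around $p^*$ on which $U(\eta,\cdot,b_\eta)$ is strictly concave for all small $\eta$. So $b_\eta$ is optimal within $I$.

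On $[0,r]\setminus I$, the function $U(0,\cdot,p^*)$ falls short of its maximum by a positive margin. By uniform continuity, $b_\eta$ is then globally optimal for small $\eta$. By symmetry, $b_\eta\mathbf1$ is an equilibrium. The unique response to it has common effort $b_\eta/c-1>0$.

*Part 2:* Let $x$ be the common marginal cost. By Lemma 1(2), $x=\bar p\in(c,r]$. If $\theta x\ge1$, then $x\ge1/\theta\ge p^{NN}\ge p^*$. Otherwise (5) gives $\log(x/c)\ge(r-p_i)J(x)$ for every $i$. Averaging over $i$ gives $\rho(x)\ge0$, so again $x\ge p^*$. ∎

### I. Proof of Corollary 1

At a common quality $q$, social utility is $nw(q)$, where $w(q)=rq-c(e^q-1)$. The function $w$ is concave, vanishes at $0$, and is strictly increasing on $[0,\log(r/c)]$. All the qualities being compared lie in this interval.

If $\tau\le1$, then $p^*\le p^{NN}$ by (10). Since $(r-b)J(b)$ is decreasing,
$$\log(p^*/c)\ge(r-p^{NN})J(p^{NN})=\Big(\tau+\frac{1-\tau}{n}\Big)q^{NN}.$$
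The bound follows from Theorem 3(2) and the inequality $w(\alpha q)\ge\alpha w(q)$ for $\alpha\in[0,1]$.

If $\tau>1$, then $p^{NN}<p^*<r$ by (10). So $p^{NN}<b_\eta<r$ for small $\eta$, which gives both strict comparisons. ∎

### J. Proof of Proposition 2

The ISP now maximizes (1) with $\theta=0$ and the smooth function $\Phi(q)=\mathbb E\,T(q+\epsilon)$. Let $q=m\mathbf1$ be the equilibrium quality, with $m=\log(1+a)$, and put $x=ce^m$. As in Lemma 1(2), $x=\bar p\le r$. Put $k_i=x+\partial_{ii}\Phi(q)$, which is nonnegative by optimality, and $\mu_i=r-p_i$.

We claim that $\mu_i\le mk_i$. This is clear if $\mu_i=0$, so assume $\mu_i>0$. Let $V(\delta)$ be the maximum of $G(\cdot\,;p+\delta\mathbf e_i)$. It is convex, and the $i$-th coordinate of any maximizer is a subgradient. For the selected response, equilibrium bounds this coordinate by $m\mu_i/(\mu_i-\delta)$ when $0\le\delta<\mu_i$. Integrating,
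$$V(\delta)-V(0)\le m\delta+\frac{m\delta^2}{2\mu_i}+o(\delta^2).$$
On the other hand, the ISP can choose $q+(m\delta/\mu_i)\mathbf e_i$. Taylor expansion at the interior maximizer $q$ gives
$$V(\delta)-V(0)\ge m\delta+\frac{m\delta^2}{\mu_i}-\frac{k_im^2\delta^2}{2\mu_i^2}+o(\delta^2).$$
Comparing the two bounds proves the claim.

Differentiating the Gaussian density and applying Cauchy–Schwarz,
$$\sum_i\partial_{ii}\Phi(q)=\frac1{\sigma^2}\mathbb E\Big[\Big(T(q+\epsilon)-\frac F2\Big)\Big(\frac{\|\epsilon\|^2}{\sigma^2}-n\Big)\Big]\le\frac{F\sqrt{2n}}{2\sigma^2}.$$
Averaging the claim over $i$ now yields $r-x\le m\big(x+F/(\sigma^2\sqrt{2n})\big)$. Substitute $x=c(1+a)$ on the left, and use $m\le a$ and $x\le r$ on the right. ∎

### K. Proof of Theorem 4

Consider an active equilibrium. If $\theta x_i<1$, then (5) gives $q_i\ge\theta(r_i-p_i)$. If $\theta x_i\ge1$, then $q_i\ge\log(1/(\theta c))\ge\theta'r_{\max}$. In both cases $q_i\ge\theta'(r_i-p_i)$.

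By Lemma 1(2), $\bar p=c(1+\bar a)$. Averaging over $i$ and using concavity of the logarithm,
$$\log(1+\bar a)\ge\bar q\ge\theta'\big(\bar r-c(1+\bar a)\big).$$
This is the first inequality in (8). The second follows from $\log(1+\bar a)\le\bar a$.

Now take a neutral equilibrium with effort $a>0$, so that $\bar p=c(1+a)$. Some CP has $p_i>0$. It does not gain by lowering its price, so $\log(1+a)\le(r_i-p_i)/(n\bar p)$. Hence
$$nca\le nc(1+a)\log(1+a)\le r_{\max},$$
and $SU\le nr_{\max}a\le r_{\max}^2/c$. Both bounds are trivial when $a=0$. ∎
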